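# The Size and Shape of the Identified Set in Long Linear Quantile Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khan and Tamer (2026a) characterize the sharp identified set for the slope in a linear panel quantile model that leaves serial dependence unrestricted. This paper determines that set to first order as the number of periods $T$ grows, when the regressors are bounded and the errors happen to be i.i.d. with a positive density. The set shrinks to the true slope, and each regressor path asymptotically confines it to an ellipsoid. The rate depends on the individual effect. The radius is of exact order $T^{-1/2}$ if the effect varies given the regressors, and of exact order $T^{-3/4}$ if it does not. One formula covers all intermediate cases. We characterize the limiting constants as values of Brownian optimization problems. When the effect has small variance, the largest possible constant has a closed form and is attained by Chernoff's distribution. Positivity of the density matters: with bounded errors and sufficiently dispersed effects, the set does not shrink to a point.

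## 1 Introduction

Consider the linear panel model

$$Y_t=X_t'\beta+A+U_t,\qquad t=1,\dots,T,$$

in which zero is a conditional $\tau$-quantile of each $U_t$ given the regressor path $X$ and the individual effect $A$. One literature adds independence or weak dependence over time, lets $T$ grow with the number of individuals $N$, and obtains $\sqrt{NT}$-consistent estimators. See Koenker (2004), Kato, Galvao and Montes-Rojas (2012), and Galvao, Gu and Volgushev (2020). Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026) have recently derived the leading bias of the unsmoothed fixed-effects estimator, which is of order $1/T$.

Khan and Tamer (2026a) add nothing to the quantile restriction. They show that a slope belongs to the sharp identified set $\Theta_T$ exactly when the data can be coupled with a scalar *anchor* that is a conditional quantile of all $T$ residuals. They also show that $\Theta_T$ decreases in $T$, and bound its radius by the width of the residual support divided by the spread of the regressors. With bounded regressors this bound does not tend to zero, and with Gaussian errors it is infinite.

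This leaves a question between the two approaches. Suppose the data come from the standard design of the first, with bounded regressors and i.i.d. errors, but the researcher maintains only the assumption of the second. Does $\Theta_T$ shrink to a point? If so, how fast, and in what shape? The answer measures how much of the precision of large-$T$ methods comes from their assumptions on dependence.

An informal count suggests the answer. Let a binary regressor equal one in half of the periods, and let a candidate slope be wrong by $d$. At a threshold $a$, compare the numbers of residuals below $a$ in the two halves. The difference has mean of order $Td$, and a valid anchor must cancel it on average. The anchor may depend on the individual's outcomes, so it can be placed where the random part of the difference is favorable. A window of length $\ell$ contains about $T\ell$ residuals, and searching it gains about $\sqrt{T\ell}$. Errors of size $\sqrt{\ell/T}$ should therefore go undetected. Since the anchor must remain a conditional quantile, $\ell$ is the dispersion across individuals of their own sample quantiles. It is of order one if the effects differ, and of order $T^{-1/2}$ if they do not.

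We obtain four results. First, if the effect has a fixed nondegenerate distribution around a function of the regressors, then $\Theta_T$ is asymptotically the set

$$\Big\{\beta_0+d:\ \sum_{t=1}^T\{(X_t-\bar X)'d\}^2\le\rho^2\ \text{ almost surely}\Big\}.$$

The constant $\rho\in(0,\infty)$ is the value of an optimization problem for a Brownian bridge. The whole population thus determines the slope only to the order of accuracy that a single individual's time series would give under independence.

Second, if the effect is a function of the regressors, the shape is the same but the radius is of order $T^{-3/4}$. More generally, if its conditional standard deviation is $\sigma_T\to0$, the radius is asymptotic to

$$\frac{\kappa}{\sqrt{f_0T}}\left(\sigma_T^2+\frac{\tau(1-\tau)}{Tf_0^2}\right)^{1/4},$$

where $f_0$ is the error density at zero and $\kappa$ is the value of an optimization problem for Brownian motion.

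Third, $\kappa\le(4v)^{3/4}\approx1.040$, where $v$ is the variance of Chernoff's distribution, and this bound is attained. When the effect is a function of the regressors, we also have $\kappa\ge(2/\pi)^{1/4}\approx0.893$.

Finally, if the errors are bounded and the effects are sufficiently dispersed, a fixed neighborhood of the true slope remains in $\Theta_T$ for every $T$.

Rates at which panel bounds shrink with $T$ were obtained for average and quantile effects by Chernozhukov, Fernández-Val, Hahn and Newey (2013). Their nonparametric rates are driven by the probability that a regressor value is never observed for an individual. Ours arise even with one nonrandom regressor path. Rosen (2012) bounds the slope under a different quantile restriction. Under independence or stationarity assumptions two periods can point identify it (Canay, 2011; Khan and Tamer, 2026b). The exponent $3/4$ comes from the same local oscillation of the empirical process as in Bahadur (1966) and Kiefer (1967), but here it is the size of a population set. To our knowledge, the rates and limits of $\Theta_T$ found here are new.

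Section 2 sets out the model, and Section 3 states the limit theorems. Section 4 studies the constant $\kappa$, Section 5 treats bounded errors, and Section 6 concludes. The appendices prove the limit theorems.

## 2 Model, population, and the sharp set

### 2.1 The maintained restriction

The researcher knows the law of $Y=(Y_1,\dots,Y_T)$ and $X=(X_1,\dots,X_T)$, where $X_t\in\mathbb R^k$. Fix $\tau\in(0,1)$. By Theorem 4.2 of Khan and Tamer (2026a), the sharp set $\Theta_T$ consists of those $b\in\mathbb R^k$ for which $(Y,X)$ can be coupled with a real random variable $A$ so that

$$P(Y_t-X_t'b<A\mid X,A)\le\tau\le P(Y_t-X_t'b\le A\mid X,A),\qquad t=1,\dots,T.\tag{A}$$

### 2.2 The population

The next two assumptions describe the population. They are not imposed on the couplings in (A).

**Assumption 1.** The outcomes are

$$Y_t=X_t'\beta_0+m_T(X)+\eta+\varepsilon_t,\tag{2.1}$$

where $m_T$ is any measurable function and $X,\eta,\varepsilon_1,\dots,\varepsilon_T$ are mutually independent. Each $\varepsilon_t$ has distribution function $F$, with $F(0)=\tau$. Its density $f$ is Lipschitz and strictly positive on $\mathbb R$. We write $f_0=f(0)$.

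The true effect is $m_T(X)+\eta$. With $\bar X=T^{-1}\sum_tX_t$, define

$$s_T(d)=\operatorname{ess\,sup}\Big[\frac1T\sum_{t=1}^T\{(X_t-\bar X)'d\}^2\Big]^{1/2},\qquad \mathcal E_T=\{d:s_T(d)\le1\}.$$

**Assumption 2.** There are constants $C_X,c_X>0$ such that, for all large $T$, $\|X_t\|\le C_X$ for every $t$ and $s_T(d)\ge c_X\|d\|$ for every $d$.

**Definition 2.1.** The sharp set has *asymptotic radius* $r_T$ if, for every $\epsilon\in(0,1)$ and all large $T$,

$$(1-\epsilon)r_T\,\mathcal E_T\ \subseteq\ \Theta_T-\beta_0\ \subseteq\ (1+\epsilon)r_T\,\mathcal E_T.$$

This property fixes the rate, the constant and the shape together.

## 3 The sharp set in long panels

### 3.1 Dispersed effects

In *design D*, the law $G$ of $\eta$ does not depend on $T$ and is not a point mass. No moments are required.

Let $B$ be a standard Brownian bridge independent of $\eta$. Call $r\ge0$ *admissible* if $(\eta,B)$ can be coupled with a real random variable $A$ such that

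$$E[F(A-\eta)\mid A]=\tau,\qquad E[B(F(A-\eta))-rf(A-\eta)\mid A]\ge0.\tag{3.1}$$

The first condition keeps the anchor at the right quantile. The second says that the noise it selects offsets a drift of size $r$. Let $\rho(F,G)$ be the supremum of the admissible values.

**Theorem 3.1 (Dispersed effects).** *Under Assumptions 1 and 2 and design D, $0<\rho(F,G)<\infty$, and $\Theta_T$ has asymptotic radius $\rho(F,G)/\sqrt T$.*

### 3.2 Concentrated effects

In *design C*, $\eta=\sigma_T\eta_0$, where $0\le\sigma_T\to0$ and $\eta_0$ has a fixed law with mean zero and variance one. Put

$$\ell_T=\left(\sigma_T^2+\frac{\tau(1-\tau)}{Tf_0^2}\right)^{1/2},$$

and suppose that $\sigma_T/\ell_T\to\theta\in[0,1]$. Let $\nu$ be the law of $\theta\eta_0+\sqrt{1-\theta^2}\,Z_0$, where $Z_0$ is an independent standard normal variable.

For any law $\nu$ with mean zero and variance one, let $Z\sim\nu$ be independent of a two-sided standard Brownian motion $W$. Define

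$$\kappa(\nu)=\sup\{EW(\zeta):\ E[Z\mid\zeta]=\zeta\},\tag{3.2}$$

where $\zeta$ may be coupled arbitrarily with $(Z,W)$. The expectation exists because $E\zeta^2\le1$ and $\sup_z|W(z)|/(1+|z|)$ has finite moments of all orders. Section 4 shows that $0<\kappa(\nu)<\infty$.

**Theorem 3.2 (Concentrated effects).** *Under Assumptions 1 and 2 and design C, $\Theta_T$ has asymptotic radius $\kappa(\nu)\sqrt{\ell_T/(f_0T)}$. In particular, if $\eta=0$, the asymptotic radius is*

$$\kappa_0\,\frac{\{\tau(1-\tau)\}^{1/4}}{f_0}\,T^{-3/4},\qquad \kappa_0:=\kappa(N(0,1)).$$

Taking $\sigma_T=T^{-p}$ with $0<p<1/2$ gives a radius of order $T^{-(1+p)/2}$. Every exponent between $1/2$ and $3/4$ therefore occurs.

**How the proofs work.** The outer inclusions follow by taking weak limits of feasible couplings. The inner inclusions are harder, because a solution of the limit problem satisfies (A) only approximately, and each anchor value must meet $T$ restrictions exactly. We use a finite-anchor version of the duality in Theorem 5.2 of Khan and Tamer (2026a). We reserve a small probability for every anchor value and show that this reserve gives a margin in every dual inequality that dominates the approximation error.

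The two theorems agree where their designs meet.

**Corollary 3.3.** *Let $G_\sigma$ be the law of $\sigma\eta_0$. Then $\rho(F,G_\sigma)\sim\kappa(G_1)\sqrt{\sigma/f_0}$ as $\sigma\downarrow0$.*

*Proof.* Fix regressors satisfying Assumption 2 and positive numbers $\sigma_{(i)}\to0$. Choose an increasing sequence $T_i$ such that $T_i\sigma_{(i)}^2\ge i$ and the inclusions of Theorem 3.1 for $G_{\sigma_{(i)}}$ hold at $T_i$ with $\epsilon=1/(i+1)$. Set $\sigma_T=\sigma_{(i)}$ for $T_i\le T<T_{i+1}$. Theorem 3.2 applies with $\theta=1$. Both radii describe $\Theta_{T_i}$, so their ratio tends to one. ∎

### 3.3 Examples and implications

**Example 3.4 (One regressor path).** Let $X=x$ be nonrandom, and put $Q_T=\sum_t(x_t-\bar x)(x_t-\bar x)'$. In design D, $\Theta_T-\beta_0$ is asymptotically the ellipsoid $\{d:d'Q_Td\le\rho^2\}$. The quantile regression slope computed from one individual has asymptotic covariance $\tau(1-\tau)f_0^{-2}Q_T^{-1}$. The identified set thus has the size and shape of a one-individual Wald region with critical value $\rho^2f_0^2/\{\tau(1-\tau)\}$. A confidence set that is valid under (A) alone must cover each point of $\Theta_T$ with its nominal probability, however large $N$ is. □

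**Example 3.5 (I.i.d. regressors).** Let the $X_t$ be i.i.d. with compact support not contained in a hyperplane. Let $\mathcal K$ be the convex hull of the differences of support points, and let $\mathcal K^\circ=\{d:\max_{g\in\mathcal K}g'd\le1\}$. The variance of $x_t'd$ along a path is largest when the periods are split equally between its two extreme values. Hence $s_T(d)=\frac12\max_{g\in\mathcal K}g'd$ for even $T$, with an extra factor $\sqrt{1-T^{-2}}$ for odd $T$. In both designs,

$$r_T^{-1}(\Theta_T-\beta_0)\longrightarrow2\mathcal K^\circ$$

in Hausdorff distance. The polar body that gives an outer bound in Proposition 7.6 of Khan and Tamer (2026a) is therefore the exact limiting shape.

For a scalar Bernoulli regressor, standard normal errors, $\tau=1/2$ and $\eta=0$, the limit is an interval. The half-width of $\Theta_T$ is asymptotic to $2\sqrt\pi\,\kappa_0T^{-3/4}$, and Theorem 4.1 places the constant between $3.16$ and $3.69$. □

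**Remark 3.6 (Bounds that use few periods at a time).** In Example 3.5, let the law of $\eta$ be fixed. The sharp set based on any $p$ of the periods is $\Theta_p$, because $m_T(X)$ is absorbed by the anchor. It contains $\Theta_T$ for all $T\ge p$, and hence contains a neighborhood of $\beta_0$. Intersecting over all choices of $p$ periods changes nothing. In particular, the pairwise, crossing and support-overlap bounds of Khan and Tamer (2026a) contain a fixed neighborhood of $\beta_0$ while the sharp set collapses.

## 4 The constant and Chernoff's distribution

Let $S=\arg\max_z\{W(z)-z^2\}$. Its law is Chernoff's (1964) distribution. It is symmetric, with variance $v\approx0.26356$ (Groeneboom and Wellner, 2001).

**Theorem 4.1 (The largest constant).** *For every law $\nu$ with mean zero and variance one,*

$$0<\kappa(\nu)\le(4v)^{3/4}.$$

*The upper bound is attained when $\nu$ is the law of $S/\sqrt v$. Moreover, $\kappa_0\ge(2/\pi)^{1/4}$.*

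*Proof.* *Positivity.* Choose $y$ with $0<P(Z\le y)<1$. Put $\psi_1=(1+\mathbf 1\{Z\le y\})/3$, $\psi_2=1-\psi_1$ and $z_j=E[\psi_jZ]/E\psi_j$, so that $z_1<z_2$. Given $(Z,W)$, set $\zeta=z_1$ with probability $\psi_1+\frac13\operatorname{sgn}\{W(z_1)-W(z_2)\}$, and set $\zeta=z_2$ otherwise. Then $E[Z\mid\zeta]=\zeta$ and $EW(\zeta)=\frac13E|W(z_1)-W(z_2)|>0$.

*Upper bound.* For $c>0$, let $M_c$ and $S_c$ be the maximum and the maximizer of $W(z)-cz^2$. By Brownian scaling, $(M_c,S_c)$ has the law of $(c^{-1/3}M_1,c^{-2/3}S)$. Evaluating at $z=S$ gives $c^{-1/3}EM_1\ge EM_1-(c-1)v$, with equality at $c=1$. Comparing derivatives there gives the known identity $EM_1=3v$ (Groeneboom, 2011; Janson, 2013).

If $E[Z\mid\zeta]=\zeta$, then $E\zeta Z=E\zeta^2$, and therefore

$$E(\zeta-Z/2)^2=1/4.$$

The process $\widetilde W(z)=W(Z/2+z)-W(Z/2)$ is a two-sided Brownian motion, and $EW(Z/2)=0$. Hence

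$$EW(\zeta)=E\widetilde W(\zeta-Z/2)\le EM_c+c/4=3vc^{-1/3}+c/4.$$

At $c^*=(4v)^{3/4}$ the right side equals $c^*$.

*A lower-bound construction.* Let $S^*=S^*(W)$ be a square-integrable functional of the Brownian path. Suppose $Z$ can be coupled with a copy $S'$ of $S^*$ so that $E[Z\mid S']=2S'$. Take this pair independent of $W$. Apply the functional to the Brownian motion $W(S'+\cdot)-W(S')$, and call the result $S''$. Then $S''$ is independent of $(Z,S')$ and has the law of $S'$. For $\zeta=S'+S''$, exchangeability gives

$$E[Z\mid\zeta]=2E[S'\mid S'+S'']=\zeta.$$

Since $EW(S')=0$, it follows that $\kappa(\nu)\ge EW(\zeta)=EW(S^*)$.

*Attainment.* Take $S^*=S_{c^*}$ and $Z=2S'$, which has the law of $S/\sqrt v$. Then $EW(S^*)=EM_{c^*}+c^*/4=c^*$.

*The normal law.* Let $S^*$ maximize $W$ on $[-q,q]$, where $q=\sqrt{\pi/8}$. Then $EW(S^*)=\sqrt{4q/\pi}=(2/\pi)^{1/4}$. By the arcsine law, $|2S^*|$ has the concave quantile function $p\mapsto2q\sin(\pi p/2)$. The quantile function of $|Z|$ is convex. Both vanish at zero and integrate to $\sqrt{2/\pi}$, so the second crosses the first once, from below. Thus $|2S^*|$ is smaller than $|Z|$ in convex order. By symmetry, $E\varphi(2S^*)\le E\varphi(Z)$ for every convex $\varphi$. By Strassen (1965), this inequality implies the existence of a coupling with $E[Z\mid S']=2S'$. ∎

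Together with Corollary 3.3, the theorem shows that among effects of a given small variance, a Chernoff-distributed effect makes the identified set largest to first order.

## 5 Bounded errors and failure of contraction

In the bounds of Khan and Tamer (2026a), bounded residual support is a source of identification. In a long panel with bounded regressors, bounded errors can instead prevent contraction, because the anchor can be placed where the individual has no residuals. The proof below uses the quantile matching of Kolotilin and Wolitzky (2024). Define

$$\Delta(G)=\inf_{0<p<1}\{G^{-1}(\tau+(1-\tau)p)-G^{-1}(\tau p)\}.$$

**Proposition 5.1 (No contraction).** *Suppose (2.1) holds with $\eta\sim G$ independent of $X$, and every $\varepsilon_t$ lies in an interval $[\underline e,\bar e]$ of length $L<\Delta(G)$. Then, for every $T$, $\Theta_T$ contains each $\beta_0+d$ such that*

$$\max_tX_t'd-\min_tX_t'd\le\Delta(G)-L\quad\text{almost surely}.$$

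*Proof.* Represent $\eta$ by a uniform variable $V$ and an independent coin, jointly independent of $X$. With probability $\tau$ we have $\eta=G^{-1}(\tau V)$, and otherwise $\eta=G^{-1}(\tau+(1-\tau)V)$. Put

$$A=m_T(X)+G^{-1}(\tau V)+\bar e-\min_tX_t'd.$$

In the first case every candidate residual is at most $A$. In the second, every candidate residual is at least $A$. The inequalities in (A) therefore hold given $(X,V)$, and hence given $(X,A)$. ∎

If $\eta$ is uniform on $[-M,M]$, then $\Delta(G)=2M\min\{\tau,1-\tau\}$. Section 9 of Khan and Tamer (2026a) proposes simulation designs with uniform effects and bounded errors. With bounded regressors and large enough $M$, their sharp sets contain a fixed neighborhood of $\beta_0$ at every panel length.

## 6 Conclusion

In a population with bounded regressors and i.i.d. errors of positive density, the quantile restriction alone identifies the slope in the limit. It does so at a rate between $T^{-1/2}$ and $T^{-3/4}$, set by the dispersion of the individual effect. Both rates are slower than the $1/T$ bias that large-$T$ corrections remove. Precision beyond them comes from further assumptions on the errors, even when those assumptions are true.

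Our limits are first-order statements for the populations in Assumption 1. We have not treated dependent or heteroskedastic errors, and we have bounded $\kappa_0$ without evaluating it.

## Appendix A. Reduction to one path and preliminary lemmas

For $q\in\mathbb R^T$, write $\|q\|$ for the Euclidean norm and $|q|_T=T^{-1/2}\|q\|$. Call $q$ *centered* if $\mathbf 1'q=0$. A *contrast* is a sequence of centered vectors $w\in\mathbb R^T$ with $|w|_T=1$ and $\|w\|_\infty=O(1)$. Positive constants $c,C$ do not depend on $T$ or on the multipliers $\lambda$ below. Note that a Lipschitz density is bounded.

In design C we write

$$\ell=\ell_T,\qquad n=Tf_0\ell,\qquad u=\sqrt{\ell/(f_0T)}=\ell/\sqrt n.$$

Then $n\ge c\sqrt T$, $Tu\to\infty$ and $\sqrt T\,u\to0$.

Fix $b=\beta_0+d$ and a path $x$. Subtracting $m_T(x)-\bar x'd$ from the residuals and the anchor leaves

$$R_t=\eta+\varepsilon_t-h_t,\qquad h_t=(x_t-\bar x)'d.$$

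Call a centered $h$ *feasible* if $R$ can be coupled with a variable $A$ that is a $\tau$-quantile of each $R_t$ given $A$. We extend any such coupling to carry $\eta$. Define

$$\xi_t(a)=\mathbf 1\{R_t\le a\}-\tau,\qquad M_q(a)=\sum_tq_t\big[\mathbf 1\{R_t\le a\}-F(a-\eta+h_t)\big].$$

For anchors $a_1,\dots,a_J$ and multipliers $\lambda_1,\dots,\lambda_J\in\mathbb R^T$, put

$$L_j=\lambda_j'\xi(a_j),\qquad\alpha_j=\mathbf 1'\lambda_j,\qquad\Psi(\lambda)=E\max_jL_j,\qquad D(\lambda)=E\big[\max_jL_j-\min_jL_j\big].$$

**Lemma A.1 (Reduction).** *The sharp set has asymptotic radius $r_T$ if the following two statements hold.*

*(O) If $w$ is a contrast, $\delta=\delta_T\ge0$, and $h=\delta w$ is feasible along a subsequence, then $\limsup\delta/r_T\le1$ along it.*

*(I) For each $\gamma\in(0,1)$ there are distinct anchors $a_1,\dots,a_J$, possibly depending on $T$, with the following property. For every $K$ and all large $T$, $\Psi(\lambda)\ge0$ for all $\lambda$ and all centered $h$ with $|h|_T\le\gamma r_T$ and $\|h\|_\infty\le Kr_T$.*

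*Proof.* Assumption 2 gives $\|h\|_\infty\le Ks_T(d)$ with $K=2C_X/c_X$.

Suppose $\beta_0+d\in\Theta_T$ and $s_T(d)>(1+\epsilon)r_T$ along a subsequence. By disintegration, $h$ is feasible for almost every path. Choose such a path with $|h|_T>\max\{(1+\epsilon)r_T,s_T(d)/2\}$. Then $h/|h|_T$ is a contrast, which contradicts (O).

Now let $s_T(d)\le\gamma r_T$, so that (I) applies to almost every path. The maps $\phi(X,\eta,\varepsilon)$ into the unit simplex of $\mathbb R^J$ form a convex, weakly compact subset of $L^2$. Their image under the bounded linear map $\phi\mapsto(E[\phi_j\xi(a_j)\mid X])_j$ is also convex and weakly compact. If the image omitted zero, separation would give square-integrable $\lambda_j(X)$ with

$$0>\sup_\phi E\sum_j\phi_j\lambda_j(X)'\xi(a_j)=E\max_j\lambda_j(X)'\xi(a_j).$$

Conditioning on $X$ contradicts (I). So some $\phi$ is mapped to zero. Setting $A=m_T(X)-\bar X'd+a_j$ with probability $\phi_j$ gives (A). ∎

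**Lemma A.2 (Oscillation).** *For an interval $I$, let $n_I=\sum_tP(R_t\in I\mid\eta)$, so that $n_I\le T\min\{1,C|I|\}$. Then*

$$E\Big[\sup_{a,a'\in I}|M_q(a)-M_q(a')|^4\,\Big|\,\eta\Big]\le C\|q\|_\infty^4(n_I+n_I^2).$$

*In particular, $E\sup_a|M_q(a)|^4\le C\|q\|_\infty^4T^2$.*

*Proof.* Condition on $\eta$ and symmetrize with independent signs. Given $R$, the increments of the symmetrized process on $I$ are differences of partial sums of the $\pm q_t$, taken in increasing order of the $N_I$ residuals in $I$. The inequalities of Doob and Khintchine give the bound $C\|q\|_\infty^4N_I^2$. Finally, $E[N_I^2\mid\eta]\le n_I+n_I^2$. ∎

**Lemma A.3 (Consequences of feasibility).** *In either design, let $h=\delta w$ be feasible with anchor $A=A_T$, where $w$ is a contrast and $\delta\ge0$. Then*

$$|E[q'\xi(A)\mid A]|\le\|q\|_\infty\quad\text{for every }q.\tag{A.1}$$

*Moreover, $(A_T)$ is tight and $\delta=O(T^{-1/2})$.*

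*Proof.* The quantile inequalities give $0\le E[\xi_t(A)\mid A]\le P(R_t=A\mid A)$. The $R_t$ are almost surely distinct, so these upper bounds sum to at most one. This proves (A.1).

The same inequalities give

$$\tau P(A+h_t\le-y)\le P(\eta+\varepsilon_1\le-y),\qquad(1-\tau)P(A+h_t\ge y)\le P(\eta+\varepsilon_1\ge y).$$

Thus $A+h_t$ is tight, uniformly in $t$ and $T$. For a large fixed $y$, each event $\{|A+h_t|<y\}$ has probability above $1/2$, so any two intersect. Since $h$ is centered, $\|h\|_\infty\le2y$, and $A$ is tight.

Because $w$ is centered and $|w|_T=1$,

$$\frac1TE\sum_tw_tF(A-\eta+\delta w_t)\ge\delta\,E\inf_{|z|\le2y}f(A-\eta+z)\ge c\delta.$$

The left side equals $T^{-1}E[w'\xi(A)-M_w(A)]$. By (A.1) and Lemma A.2, it is $O(T^{-1/2})$. ∎

**Lemma A.4 (The margin).** *Let $J\ge2$ and $\|h\|_\infty\le1$.*

*(a) In design D, with fixed distinct anchors, $\|\lambda_j\|\le CD(\lambda)$ for every $j$.*

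*(b) In design C, let $a_j=\ell z_j$ for fixed distinct $z_j$. Then $\|\lambda_j-\lambda_i\|\le CD(\lambda)$ for all $i,j$. Also, for every $j$ and every $g\in\mathbb R^T$,*

$$u\sum_t|\lambda_{jt}g_t|\le CD(\lambda)\big(|g|_T+n^{-1/2}\|g\|_\infty\big).\tag{A.2}$$

*Proof.* Take $a_i<a_j$. Work conditionally on $\eta$, for $\eta$ in a fixed bounded set of probability at least $1/2$. The variable $L_j-L_i$ is a sum of $T$ independent terms. The $t$th term depends on whether $R_t$ is low ($R_t\le a_i$), middle, or high ($R_t>a_j$). Its middle and high values differ by $\lambda_{jt}$, its middle and low values by $\lambda_{it}$, and its low and high values by $\lambda_{jt}-\lambda_{it}$.

Let $q$ be one of $\lambda_j$, $\lambda_i$ and $\lambda_j-\lambda_i$. Let $I_t$ indicate that $R_t$ and an independent copy fall in the corresponding pair of regions, and put $p_t=EI_t$. Symmetrization and Khintchine's inequality give

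$$E|L_j-L_i|\ge c\,E\Big(\sum_tq_t^2I_t\Big)^{1/2}.$$

For $g\neq0$, Cauchy–Schwarz and then Jensen's inequality give, with $0/0=0$,

$$E\Big(\sum_tq_t^2I_t\Big)^{1/2}\ge\sum_t|q_tg_t|\,E\frac{I_t}{(\sum_sg_s^2I_s)^{1/2}}\ge\frac{\sum_tp_t|q_tg_t|}{(\|g\|_\infty^2+\sum_sp_sg_s^2)^{1/2}}.$$

In (a), $p_t\ge c$ for all three choices of $q$, and we take $g=q$. In (b), the same argument applies to $q=\lambda_j-\lambda_i$. For the other two choices in (b), $c\ell\le p_t\le C\ell$, which gives the bound in (A.2). Integrating over $\eta$ completes the proof. ∎

## Appendix B. Proof of Theorem 3.1

For a random weight $\psi\in[0,1]$ with $E\psi>0$, let $a(\psi)$ be the unique root of $E[\psi\{F(a-\eta)-\tau\}]=0$. Strict monotonicity of $F$ makes $a(\psi)$ continuous in $\psi\in L^1$.

*Step 1: $0<\rho<\infty$.* The first condition in (3.1) implies

$$\tau P(A\le-y)\le EF(-y-\eta),\qquad(1-\tau)P(A\ge y)\le1-EF(y-\eta).$$

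All such anchors are therefore uniformly tight, and $Ef(A-\eta)\ge c$. The second condition gives $rc\le E\max B$. Hence $\rho<\infty$.

Choose $y$ with $0<G(y)<1$. Put $\psi_1=(1+\mathbf 1\{\eta\le y\})/3$, $\psi_2=1-\psi_1$ and $a_j=a(\psi_j)$. Since $\mathbf 1\{\eta\le y\}$ and $F(a-\eta)$ have positive covariance, $a_1<a(1)<a_2$. Let $N_j$ be $B(F(a_j-\eta))$ divided by its standard deviation given $\eta$. Set $A=a_1$ with probability $\psi_1+\frac13\operatorname{sgn}(N_1-N_2)$, and set $A=a_2$ otherwise.

The first condition in (3.1) holds because the sign has mean zero given $\eta$. The conditional correlation of $N_1$ and $N_2$ is below one, so $E[B(F(a_j-\eta));A=a_j]>0$ for both $j$. Every small $r>0$ is thus admissible.

*Step 2: statement (O).* By Lemma A.3, we may pass to a subsequence with $\sqrt T\delta\to r<\infty$. The process $B_T(y)=T^{-1/2}M_w(\eta+y)$ is independent of $\eta$. By Lindeberg's theorem, its finite-dimensional laws converge to those of $B\circ F$.

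Divide a compact interval into pieces of length $\epsilon$. By Lemma A.2, the fourth moments of the oscillations of $B_T$ on these pieces sum to $O(\epsilon+1/T)$. Hence $B_T\Rightarrow B\circ F$ uniformly on compact sets. Along a further subsequence, $(\eta,B_T,A_T)\Rightarrow(\eta,B\circ F,A)$.

Up to errors that vanish in $L^1$,

$$T^{-1}\mathbf 1'\xi(A_T)=F(A_T-\eta)-\tau,\qquad T^{-1/2}w'\xi(A_T)=B_T(A_T-\eta)+rf(A_T-\eta).$$

Multiply by a bounded continuous function of $A_T$, take expectations, and use (A.1). Lemma A.2 supplies uniform integrability. In the limit,

$$E[F(A-\eta)\mid A]=\tau,\qquad E[B(F(A-\eta))+rf(A-\eta)\mid A]=0.$$

Replacing $B$ by $-B$ shows that $r$ is admissible. Thus $r\le\rho$.

*Step 3: finitely many anchors.* Fix $0<r<\rho$ and put $H(a)=B(F(a-\eta))-rf(a-\eta)$. We claim that there are $J\ge2$, $\epsilon>0$, distinct $a_1,\dots,a_J$, and random weights $\phi_j\ge\epsilon$ summing to one, such that

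$$E[\phi_j\{F(a_j-\eta)-\tau\}]=0,\qquad E[\phi_jH(a_j)]>0.\tag{B.1}$$

Call $\psi$ *good* if $E[\psi H(a(\psi))]>0$. The process $H$ is continuous and $\sup|H|$ is integrable, so the good weights form a relatively open set in $L^1$.

Take $A$ satisfying (3.1) for some $r'>r$. Then $E[H(A)\mid A]>0$ almost surely. Partition the values of $A$ into dyadic intervals of length $2^{-i}$, and let $\mathcal P_i$ be the resulting $\sigma$-field. On each cell $P$ of positive probability, set $A^{(i)}=a(\mathbf 1_P)$. By (3.1) and monotonicity of $F$, this value lies in the closure of the corresponding interval. Hence $A^{(i)}\to A$. Dominated convergence and martingale convergence give

$$E[H(A^{(i)})\mid\mathcal P_i]\to E[H(A)\mid A]\quad\text{in }L^1.$$

The total probability of the good cells therefore tends to one.

Fix one good cell $P^*$ at some level. At a much finer level, keep finitely many good cells outside $P^*$ and merge everything else with $P^*$. The added probability can be made arbitrarily small, so the enlarged cell remains good. This gives a finite partition into good cells $P_1,\dots,P_J$.

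For small $\epsilon$, the weights $\phi_j=(1-J\epsilon)\mathbf 1_{P_j}+\epsilon$ are good. Put $a_j=a(\phi_j)$, and add together any weights with equal anchors. At least two weights remain, because $\psi=1$ is not good. This proves the claim.

Write $F_j=F(a_j-\eta)$ and $f_j=f(a_j-\eta)$. Since $\phi_j\ge\epsilon$ and $G$ is nondegenerate, (B.1) implies that $G$ has mass strictly on each side of every $a_j$. If $a_i<a_j$, the ratio $(F_j-\tau)/(F_i-\tau)$ exceeds one on $\{\eta<a_i\}$ and is below one on $\{\eta>a_j\}$. Thus $F_i-\tau$ and $F_j-\tau$ are linearly independent in $L^1$.

*Step 4: statement (I).* Use the anchors of Step 3 with $r=\gamma\rho$. Suppose $\Psi(\lambda)<0$ along a subsequence, with $\|h\|\le r$ and $\|h\|_\infty=O(T^{-1/2})$. Normalize so that $\max_j(|\alpha_j|+\|\lambda_j\|)=1$. Uniformly in $\eta$,

$$E[L_j\mid\eta]=\alpha_j(F_j-\tau)+f_j\lambda_j'h+O(T^{-1/2}\|\lambda_j\|).\tag{B.2}$$

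By linear independence, $D(\lambda)\ge c\max_j|\alpha_j|-C\max_j\|\lambda_j\|$. Combining this with Lemma A.4(a) gives $D(\lambda)\ge c$.

For $y\in\mathbb R^J$, define

$$\Omega(y)=(1-J\epsilon)\max_jy_j+\epsilon\sum_jy_j.$$

This function is convex, Lipschitz and nondecreasing in each coordinate. It satisfies $\Omega(y)\ge\sum_j\phi_jy_j$ and

$$\Psi(\lambda)\ge E\Omega(L)+\epsilon D(\lambda).$$

It therefore suffices to show that $\liminf E\Omega(L)\ge0$.

At most $J\sqrt T$ periods have $\max_j|\lambda_{jt}|>T^{-1/4}$. Let $\tilde\lambda_j$ be $\lambda_j$ with these coordinates set to zero. By Cauchy–Schwarz, $(\lambda_j-\tilde\lambda_j)'h=O(T^{-1/4})$, so $\lambda_j'h\ge-r\|\tilde\lambda_j\|-o(1)$. By Jensen's inequality, replacing the terms of $L$ from these periods by their means given $\eta$ does not increase $E\Omega(L)$.

Pass to a subsequence with $\alpha_j\to\alpha_j^*$ and $\tilde\lambda_i'\tilde\lambda_j\to\Gamma_{ij}$, and put $\mu_j=\Gamma_{jj}^{1/2}$. Given $\eta$, Lindeberg's theorem applies to the remaining centered terms. Their sums have bounded second moments. They converge to a centered Gaussian vector $N$ with covariances $\Gamma_{ij}\Sigma_{ij}$, where $\Sigma_{ij}=\min(F_i,F_j)-F_iF_j\ge0$. By (B.2),

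$$\liminf E\Omega(L)\ge E\,\Omega\big((\alpha_j^*(F_j-\tau)-r\mu_jf_j+N_j)_j\big).$$

Given $\eta$, the vector $N^*=(\mu_jB(F_j))_j$ has the same variances as $N$ and weakly larger covariances, since $\Gamma_{ij}\le\mu_i\mu_j$. Under these conditions, Slepian's (1962) inequality states that $P(N\le y)\le P(N^*\le y)$ for every vector $y$. Hence $E\max_j(y_j+N_j)\ge E\max_j(y_j+N_j^*)$ for every $y$. We may therefore replace $N$ by $N^*$ in the lower bound. By (B.1),

$$\liminf E\Omega(L)\ge\sum_jE\big[\phi_j\{\alpha_j^*(F_j-\tau)+\mu_jH(a_j)\}\big]\ge0.$$

This contradiction proves (I), and Lemma A.1 completes the proof. ∎

## Appendix C. Proof of Theorem 3.2

*Step 1: the local limit.* Let $w$ be a contrast, and let $h$ be centered with $\|h\|_\infty=O(T^{-1/2})$. Since $f$ is Lipschitz, we have, uniformly in $a$,

$$\mathbf 1'\xi(a)=M_{\mathbf 1}(a)+T\{F(a-\eta)-\tau\}+O(1).\tag{C.1}$$

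Define

$$Z_T=-n^{-1}\mathbf 1'\xi(0),\qquad W_T(z)=n^{-1/2}\{M_w(\ell z)-M_w(0)\}.$$

By dominated convergence, $\{\tau-F(-\eta)\}/(f_0\ell)\to\theta\eta_0$ in $L^2$. Given $\eta_0$, the variance of $M_{\mathbf 1}(0)/n$ tends to $1-\theta^2$, and the covariances of $W_T$ tend to those of $W$. The covariance between $M_{\mathbf 1}(0)/n$ and $W_T(z)$ is $O(n^{-1/2})$, and all summands are $O(n^{-1/2})$. Lindeberg's theorem gives finite-dimensional convergence of $(Z_T,W_T)$ to $(Z,W)$, with $Z\sim\nu$ independent of $W$. Also, $Z_T$ is bounded in $L^2$.

By Lemma A.2, the oscillation of $W_T$ on an interval of length $y$ has fourth moment at most $C(y^2+y/n)$. Summing over short intervals shows that $(Z_T,W_T)\Rightarrow(Z,W)$ uniformly on compact sets. Summing over the intervals $[-2^i,2^i]$ with weights $2^{-4i}$ gives

$$E\sup_z\frac{W_T(z)^4}{(1+|z|)^4}\le C.\tag{C.2}$$

Finally, (C.1) and Lemma A.2 give, for each fixed $y$,

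$$E\sup_{|z|\le y}\big|n^{-1}\mathbf 1'\xi(\ell z)-(z-Z_T)\big|=O(n^{-1/2}+\ell).\tag{C.3}$$

*Step 2: statement (O).* Let $h=\delta w$ be feasible with anchor $A$. Step 1 applies by Lemma A.3. From (A.1) and (C.1),

$$|F(A)-\tau|\le C\,E\big[|\eta|+T^{-1}\sup_a|M_{\mathbf 1}(a)|\ \big|\ A\big]+C/T.$$

Since $|F(a)-\tau|\ge c\min(|a|,1)$, we obtain $E\min(A^2,1)\le C\ell^2$. Hence $\zeta_T=A/\ell$ is tight. Along a subsequence, $(Z_T,W_T,\zeta_T)\Rightarrow(Z,W,\zeta)$, with $E\zeta^2<\infty$. By (A.1) and (C.3), $E[\psi(\zeta)(\zeta-Z)]=0$ for every continuous $\psi$ with compact support. Thus $E[Z\mid\zeta]=\zeta$.

By (C.2) and Hölder's inequality, $W_T(\zeta_T)\mathbf 1\{|A|\le1\}$ is bounded in $L^{4/3}$. By Lemma A.2,

$$E[|W_T(\zeta_T)|;|A|>1]\le C\sqrt{T/n}\,P(|A|>1)^{3/4}\le C\ell.$$

It follows that $EW_T(\zeta_T)\to EW(\zeta)$.

Now use (A.1) with $q=w$. Since $EM_w(0)=0$ and $T\delta^2=O(1)$,

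$$\sqrt n\,EW_T(\zeta_T)+T\delta\,Ef(A-\eta)=O(1).$$

Divide by $\sqrt n=Tf_0u$, and note that $Ef(A-\eta)\to f_0$. We get $\delta/u\to E[-W(\zeta)]\le\kappa(\nu)$, which proves (O).

*Step 3: finitely many anchors.* Fix $0<r<\kappa(\nu)$, and take $\zeta$ in (3.2) with $EW(\zeta)>r$. Replace $\zeta$ by its conditional expectations on increasing finite partitions that generate $\sigma(\zeta)$. These satisfy the constraint in (3.2), converge to $\zeta$ almost surely, and are bounded in $L^2$. The growth bound on $W$ gives uniform integrability. We may thus assume that $\zeta$ takes finitely many values. It takes $J\ge2$ of them, since $EW(\zeta)>0$.

Mix the indicators of these values with the uniform weights $1/J$, using a small mixing probability. Redefine each value as the corresponding weighted mean of $Z$. By continuity, we obtain $\epsilon>0$, distinct $z_1,\dots,z_J$, and weights $\phi_j\ge\epsilon$ summing to one, with

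$$E[\phi_j(Z-z_j)]=0,\qquad \omega(\phi):=\sum_jE[\phi_jW(z_j)]>r.$$

After conditioning, we may take $\phi$ to be a function of $V=(Z,W(z_1),\dots,W(z_J))$. Mixing $\phi$ with its reflection under $W\mapsto-W$ preserves the first condition and the lower bound $\epsilon$. It allows $\omega(\phi)$ to take any value in $[-r,r]$.

We prove (I) for $r=\gamma\kappa(\nu)$ and $a_j=\ell z_j$. Suppose $\Psi(\lambda)<0$ along a subsequence, where $h=ug$ is centered, $|g|_T\le r$ and $\|g\|_\infty=O(1)$. We may assume that $|g|_T\to r'\le r$. If $r'>0$, take $w=g/|g|_T$. Otherwise take any contrast $w$. In both cases $|g-r'w|_T\to0$. Choose $\phi$ with $\omega(\phi)=-r'$.

Fix $\epsilon'>0$. Approximate $\phi$ in mean square by a Lipschitz map, project onto the convex set $\{\phi_j\ge\epsilon,\ \sum_j\phi_j=1\}$, and mollify. We may then assume that $\phi$ has bounded first and second derivatives, and that

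$$|E[\phi_j(V)(Z-z_j)]|\le\epsilon',\qquad|\omega(\phi)+r'|\le\epsilon'.\tag{C.4}$$

*Step 4: the imbalance in each period.* Put $V_T=(Z_T,W_T(z_1),\dots,W_T(z_J))$ and

$$e_j=E[\phi_j(V_T)\xi(a_j)]=\bar e_j\mathbf 1+y_j,$$

where $y_j\in\mathbb R^T$ is centered. By Step 1 and (C.4),

$$|\bar e_j|\le f_0\ell\{\epsilon'+o(1)\}.\tag{C.5}$$

We next show that

$$\|y_j\|_\infty=O(u),\qquad\Big\|\sum_jy_j-f_0u\{g+\omega(\phi)w\}\Big\|_\infty=o(u).\tag{C.6}$$

All remainders in the rest of this step are uniform in $t$. Decompose

$$\xi_t(a_j)=E[\xi_t(a_j)\mid\eta]+\chi_{0t}+\chi_{jt},$$

where $\chi_{0t}$ and $\chi_{jt}$ are $\xi_t(0)$ and $\xi_t(a_j)-\xi_t(0)$, each centered given $\eta$. The centered contribution of period $t$ to $V_T$ is

$$v_t=\big(-\chi_{0t}/n,\ w_t\chi_{1t}/\sqrt n,\ \dots,\ w_t\chi_{Jt}/\sqrt n\big).$$

It satisfies $E[\|v_t\|^2\mid\eta]\le C(n^{-2}+\ell/n)\le C/T$.

We use the leave-one-out expansion familiar from Stein's (1972) method. Given $\eta$, the vector $V_T-v_t$ is independent of $\varepsilon_t$. Expand $\phi_j$ around this vector, and then restore $v_t$ in the gradient. For $\chi=\chi_{0t}$ or $\chi=\chi_{jt}$, this gives

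$$E[\phi_j(V_T)\chi\mid\eta]=E[\nabla\phi_j(V_T)\mid\eta]'\,E[v_t\chi\mid\eta]+O(1/T).\tag{C.7}$$

Recall that $1/T=o(u)$ and $\ell/\sqrt n=u$. The three parts of $\xi_t(a_j)$ contribute to $e_{jt}$ as follows.

1. The conditional mean is $F(a_j-\eta+ug_t)-\tau$. It contributes a term independent of $t$, plus $f_0ug_tE\phi_j(V_T)+o(u)$.

2. Given $\eta$, the variance of $\chi_{0t}$ is $F(-\eta)\{1-F(-\eta)\}+O(u)$. Its covariance with $\chi_{it}$ is $O(\ell)$ for $i\ge1$. By (C.7), $\chi_{0t}$ contributes a term independent of $t$, plus $O(u)$. These contributions sum to exactly zero over $j$, since $\sum_j\phi_j=1$.

3. For $i\ge1$, $E[\chi_{it}\chi_{jt}\mid\eta]=f_0\ell\,E[W(z_i)W(z_j)]+O(\ell^2+\ell|\eta|)$. By (C.7), Step 1 and Gaussian integration by parts, $\chi_{jt}$ contributes
$$f_0uw_t\sum_{i=1}^JE[W(z_i)W(z_j)]\,E\partial_i\phi_j(V)+o(u)=f_0uw_tE[\phi_j(V)W(z_j)]+o(u),$$
where $\partial_i$ is the derivative in the coordinate $W(z_i)$.

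Centering over $t$ removes the terms independent of $t$ and leaves $g$ and $w$ unchanged. This proves (C.6).

*Step 5: the margin dominates the imbalance.* We first show that, for large $T$,

$$\ell|\alpha_j|\le CD(\lambda).\tag{C.8}$$

Applying (A.2) to the vector $\mathbf 1$ gives $u\sum_t|\lambda_{jt}|\le CD(\lambda)$. Hence

$$E[L_j\mid\eta]=\alpha_j\{F(\ell z_j-\eta)-\tau\}+O(D(\lambda)).$$

Also, $\{F(\ell z_j-\eta)-\tau\}/(f_0\ell)\to z_j-\theta\eta_0$ in $L^1$. If $\theta<1$, then $\ell=O(T^{-1/2})$, so Lemma A.4(b) gives $\ell|\alpha_j-\alpha_i|\le CD(\lambda)$. For $i\ne j$, we conclude that

$$\ell\Big(E\big|\alpha_j(z_j-\theta\eta_0)-\alpha_i(z_i-\theta\eta_0)\big|+\mathbf 1\{\theta<1\}|\alpha_j-\alpha_i|\Big)\le CD(\lambda)+o(\ell)(|\alpha_i|+|\alpha_j|).$$

The expression in large parentheses is a norm in $(\alpha_i,\alpha_j)$. Indeed, if it vanishes then $\alpha_i=\alpha_j$, and $z_i\ne z_j$ forces both to be zero. This proves (C.8).

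Now write

$$\sum_j\lambda_j'e_j=\sum_j\alpha_j\bar e_j+\sum_j(\lambda_j-\lambda_1)'y_j+\lambda_1'\sum_jy_j.$$

By (C.5) and (C.8), the first term is at most $\{C\epsilon'+o(1)\}D(\lambda)$ in absolute value. The second is $o(1)D(\lambda)$, by Lemma A.4(b) and $\|y_j\|=O(\sqrt T\,u)=o(1)$. For the third, $|g+\omega(\phi)w|_T\le\epsilon'+o(1)$, so (A.2) and (C.6) again give the bound $\{C\epsilon'+o(1)\}D(\lambda)$. In these bounds $C$ does not depend on $\epsilon'$ or on the smoothing.

Because $\phi_j\ge\epsilon$,

$$\Psi(\lambda)\ge\sum_j\lambda_j'e_j+\epsilon D(\lambda)\ge\{\epsilon-C\epsilon'-o(1)\}D(\lambda).$$

Choosing $\epsilon'<\epsilon/C$ contradicts $\Psi(\lambda)<0$. This proves (I), and Lemma A.1 completes the proof. ∎
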